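\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\thealgorithm}{\Alph{algorithm}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\median}{median}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}

\title{A Short Proof of the Deterministic Sparse FFT Theorem\\
for Functions with Structured Fourier Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper a short, self-contained proof is given of the main theorem of Bittens, Zhang and Iwen on the deterministic recovery of periodic functions whose frequencies are values of a few integer polynomials. It rests on one inequality: a single sampling grid and a few of its shifts yield an estimate of \emph{every} Fourier coefficient in the band, large or small, whose error is at most $\sqrt2$ times the mass aliased onto that coefficient. Entrywise medians and one truncation then give the theorem, without its additive $\eps$-term and at slightly lower cost. The simplified error bound stated in the introduction of their paper is shown to need a correction, which is supplied.
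\end{abstract}

\section{Introduction}

This paper concerns the fast deterministic approximation, from point samples, of a $2\pi$-periodic function
\begin{equation}\label{eq:model}
 f(x)+\eta(x),\qquad f(x)=\sum_{\omega\in S_1\cup\dots\cup S_n}c_\omega(f)e^{i\omega x}.
\end{equation}
Here $\eta$ is noise, and each $S_j$ is an unknown but structured set of at most $B$ frequencies in the band $I:=(-\lceil N/2\rceil,\lfloor N/2\rfloor]\cap\ZZ$.

An FFT over the whole band takes $\OO(N\log N)$ operations, and general purpose deterministic Sparse Fourier Transforms (SFTs) take $(Bn)^2\log^{\OO(1)}N$. Bittens, Zhang and Iwen \cite{BZI} made the dependence on $B$ linear when the $S_j$ are generated by polynomials. Our contribution is a simpler proof of their main theorem, \cite[Theorem~3.12]{BZI}.\footnote{All statements and numbers quoted from \cite{BZI} and \cite{Iw13} refer to the arXiv versions.} Apart from elementary facts, it uses only the FFT and Chebyshev's estimates for primes, and it needs these only to count operations.

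\subsection{Related Work: Sparse Fourier Transforms}

The closest earlier work is \cite{BZI} itself, together with Iwen's deterministic SFT \cite{Iw10,Iw13}, which builds on \cite{CM}. The proof in \cite{BZI} applies that SFT to each residue class modulo each of several primes, and imports its analysis from \cite{Iw13}. We know of no other published proof of the theorem. The unstructured problem was revisited by Merhi, Zhang, Iwen and Christlieb \cite{MZIC}, who extend the analysis of \cite{Iw13} to noisy samples, and by Li and Nakos \cite{LN}, who obtain entrywise error bounds using filters and a sampling set computed in time polynomial in $N$. For supports consisting of one or several intervals see \cite{PW,Bit,CKSZ}.

Most of the ingredients below are borrowed. The sampling lengths $u_ms_k$ and the majority of good primes (Lemma~\ref{lem:good}) come from \cite{BZI}. Lemma~\ref{lem:count} is the counting argument of \cite[Theorem~4]{Iw13}. Locating a frequency digit by digit from shifted samples is standard \cite{GMS,HIKP,CLW}, and \cite{LN} does it deterministically when one coefficient dominates the others in $\ell^1$. Bit tests followed by voting and medians occur in \cite{GSTV}. Lemma~\ref{lem:trunc} is folklore (cf.\ \cite[Proposition~2.5]{LN}). What we add is the unconditional form of Lemma~\ref{lem:one}, the shorter argument that it permits, and the counterexample in \S\ref{sec:counter}. All four lemmas are proven in full.

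\subsection{Functions with Polynomially Structured Frequency Support}

Let $n,d,B,N$ be positive integers with $d<B<N$. Following \cite{BZI}, the function $f$ in \eqref{eq:model} is called \emph{$P(n,d,B)$-structured sparse} if
\[
 S_j=\{P_j(1),\dots,P_j(B)\}\subseteq I,\qquad j=1,\dots,n,
\]
for non-constant polynomials $P_j$ of degree at most $d$ with coefficients in $I$. We write $S:=\bigcup_jS_j$. A prime $u>B$ is \emph{good} (in \cite{BZI}, it ``hashes well'') if no $S_j$ lies within a single residue class modulo $u$. If every $S_j$ consists of $B$ consecutive integers, $f$ is \emph{$(n,B)$-block sparse}.

\subsection{Notation and Setup}

Samples are taken from $g(x):=f(x)+\eta(x)=\sum_{\omega\in\ZZ}c_\omega e^{i\omega x}$. We always assume that $\sum_\omega|c_\omega|<\infty$, and $\eps$ denotes an upper bound for the moduli of the Fourier coefficients of $\eta$. The vector to be approximated is $\cc:=(c_\omega)_{\omega\in I}$. We call $g$ \emph{bandlimited} if $c_\omega=0$ outside $I$.

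For a vector $\va$, let $\va_T$ agree with $\va$ on $T$ and vanish elsewhere, and let $\sigma_r(\va)_p:=\min_{|T|\le r}\|\va-\va_T\|_p$ be the best $r$-term approximation error. The ``$r$ largest'' entries are largest in modulus, with ties broken by index; if there are fewer than $r$ entries, all are meant. The restriction of $\cc$ to the frequencies $\omega\equiv\nu\pmod u$ is $\cc(u,\nu)$, and the noise level of this class is
\begin{equation}\label{eq:delta}
 \delta(u,\nu):=\frac{\sigma_{2dn}(\cc(u,\nu))_1}{2dn}
 +\sum_{\xi\notin I,\ \xi\equiv\nu\ (\mathrm{mod}\ u)}|c_\xi|.
\end{equation}
In complexity bounds $\log t$ stands for $\max\{1,\log_2t\}$. Arithmetic operations, comparisons and evaluations of $e^{it}$ have unit cost, and vectors are stored as lists of their nonzero entries.

\subsection{Results}

\begin{thm}\label{thm:main}
Let $f$ be $P(n,d,B)$-structured sparse. Let $B<u_1<\dots<u_M$ and $s_1<\dots<s_K$ be primes, where
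\begin{equation}\label{eq:MK}
 M=2(n+1)\lfloor\log_{u_1}N\rfloor+1,\qquad K=8dn\lfloor\log_{s_1}(N/B)\rfloor+1,
\end{equation}
and put $\delta:=\max\{\delta(u_m,\nu): u_m\text{ good},\ 0\le\nu<u_m\}$. Then the deterministic Algorithm~\ref{alg} returns a vector $\x$ with at most $Bn$ nonzero entries such that
\begin{equation}\label{eq:main}
 \|\cc-\x\|_2\le\sigma_{Bn}(\cc)_2+6\sqrt{Bn}\,\delta .
\end{equation}
If $B>dn$, the $u_m$ are the first primes above $B$, and the $s_k$ are the first primes above $dn$, then it takes $\OO(\Lambda)$ samples and $\OO(\Lambda\log W)$ operations, where
\[
 W:=\frac{B+n\log N}{\log B},\qquad
 \Lambda:=\frac{d^2n^3(B+n\log N)\log\frac{N}{Bdn}\,\log^2\frac NB\,\log N\,\log\bigl(dn\log\frac NB\bigr)\log W}{\log^2B\,\log^2(dn)} .
\]
\end{thm}

This gives every guarantee of \cite[Theorem~3.12]{BZI}, by means of a simplified algorithm (Remark~\ref{rem:compare} compares the two). That theorem asserts \eqref{eq:main} for one particular choice of the $u_m$, with the same $\delta$ and with an extra term $\sqrt{Bn}\,\eps$ on the right. Its complexity bounds assume that $B$ exceeds the prime $s_K$ chosen there, which implies that $B>dn$ and that its $u_m$ are the first primes above $B$. They equal ours with the factor $\log\frac N{Bdn}$ enlarged to $\log^2\frac N{Bdn}/\log\log\frac N{Bdn}$.

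For bandlimited functions the statement becomes more transparent.

\begin{cor}\label{cor:band}
If $g$ in Theorem~\ref{thm:main} is bandlimited, then
\[
 \|\cc-\x\|_2\le\sigma_{Bn}(\cc)_2+\frac{3\sqrt B}{d\sqrt n}\,\|\cc-\cc_S\|_1 .
\]
If $B>dn\log N$, then $\Lambda=\OO\bigl(Bd^2n^3\log^4N/\log^2(dn)\bigr)$ and $\log W=\OO(\log B)$.
\end{cor}

When $S$ carries the $Bn$ largest coefficients, $\|\cc-\cc_S\|_1$ equals $\sigma_{Bn}(\cc)_1$. The corresponding simplification in \cite[Theorem~1.1]{BZI} reads
\begin{equation}\label{eq:printed}
 \|\cc-\x\|_2\le\sigma_{Bn}(\cc)_2+\sqrt B\,\eps+\frac{3\sqrt B}{d\sqrt n}\,\sigma_{2Bn}(\cc)_1 .
\end{equation}
We do not prove \eqref{eq:printed}: it is false for the algorithm for which it is stated, as \S\ref{sec:counter} shows. Corollary~\ref{cor:band} is our replacement for it. In contrast, the error bound of \cite[Theorem~1.2]{BZI} for blocks follows from our argument, with its constant $4$ lowered to $2$.

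\begin{thm}\label{thm:block}
Let $f$ be $(n,B)$-block sparse and $g$ bandlimited. A variant of Algorithm~\ref{alg} returns a vector $\x$ with at most $Bn$ nonzero entries such that
\[
 \|\cc-\x\|_1\le2\sigma_{Bn}(\cc)_1+2Bn\eps .
\]
It takes $\OO(\Lambda')$ samples and $\OO\bigl(\Lambda'\log(Bn\log\frac NB)\bigr)$ operations, where
\[
 \Lambda':=\frac{Bn^2\log\frac N{Bn}\,\log^2\frac NB\,\log\bigl(n\log\frac NB\bigr)}{\log^2n}.
\]
\end{thm}

\subsection{Techniques and Overview}

The algorithms of \cite{Iw13,BZI} first decide which frequencies are present and then estimate their coefficients. Candidates are assembled by the Chinese Remainder Theorem from a third family of primes. Each candidate must then survive a vote among the $s_k$, a truncation within its residue class, a vote among the $u_m$, and a final truncation. The analysis has to follow every large coefficient through these stages.

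We avoid the decision altogether. Each modulus $q$ produces a sparse vector $\z^q$, and we regard \emph{all} of its entries, including the zeros, as estimates. A coefficient can be missed only if it is at most $\sqrt2$ times the mass aliased onto it, and in that case zero is an adequate estimate. One error bound therefore covers frequencies that are found, missed or spurious. Since such a bound passes through medians unchanged, the whole algorithm is
\[
 \x=\text{the $Bn$ largest entries of }\ \median_m\,\median_k\,\z^{u_ms_k}.
\]
The votes, the intermediate truncation and the threshold $\eps$ disappear. We also need no inner SFT, measurement matrices or Chinese remaindering.

In \S\ref{sec:prelim} we collect elementary facts. Theorem~\ref{thm:main} and Corollary~\ref{cor:band} are proven in \S\ref{sec:alg}. The two sections after that are supplements: \S\ref{sec:block} treats blocks and \S\ref{sec:counter} disproves \eqref{eq:printed}. We close in \S\ref{sec:concl} with an open question.

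\section{Preliminaries}\label{sec:prelim}

The median of an odd number of complex numbers is taken separately in the real and imaginary parts, and medians of vectors are taken entrywise. The following two facts are immediate.
\begin{itemize}
\item[(M)] If more than half of the numbers lie in an axis-parallel square, then so does their median.
\item[(D)] For $p\ge2$, a nonzero integer of modulus at most $A$ has at most $\lfloor\log_pA\rfloor$ distinct prime divisors that are $\ge p$.
\end{itemize}

\begin{lem}\label{lem:good}
More than half of the primes $u_1,\dots,u_M$ in Theorem~\ref{thm:main} are good. Modulo a good prime, each residue class contains at most $dn$ elements of $S$.
\end{lem}

\begin{proof}
Let $u>B$ be prime. If the reduction of $P_j$ modulo $u$ is a non-constant polynomial, it takes each value at most $d<B$ times on the distinct residues $1,\dots,B$. Hence $u$ is good exactly when no $P_j$ reduces to a constant, and the second claim follows. A prime $u_m$ that is not good therefore divides one of the $n$ leading coefficients. By (D) there are at most $n\lfloor\log_{u_1}N\rfloor<M/2$ such primes.
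\end{proof}

\begin{lem}\label{lem:trunc}
Let $\|\va-\z\|_\infty\le\gamma$ and let $R$ index the $r$ largest entries of $\z$. Then, for $p\in\{1,2\}$,
\[
 \|\va-\z_R\|_p\le\sigma_r(\va)_p+3r^{1/p}\gamma .
\]
\end{lem}

\begin{proof}
Let $T$ index the $r$ largest entries of $\va$. Match each $\omega\in T\setminus R$ with its own $\xi\in R\setminus T$. Then $|a_\omega|\le|z_\omega|+\gamma\le|z_\xi|+\gamma\le|a_\xi|+2\gamma$. Up to order, $\va-\va_R$ arises from $\va-\va_T$ by replacing each such $a_\xi$ with $a_\omega$. There are at most $r$ replacements, so the triangle inequality gives $\|\va-\va_R\|_p\le\sigma_r(\va)_p+2r^{1/p}\gamma$. Now add $\|\va_R-\z_R\|_p\le r^{1/p}\gamma$.
\end{proof}

To count operations we quote two classical results. A DFT of any length $q$ can be computed in $\OO(q\log q)$ operations \cite{Blu}. Chebyshev's estimates \cite[Chapter~XXII]{HW} state that, for $t\ge2$, there are $\Theta(t/\log t)$ primes up to $t$ and that their product is $2^{\Theta(t)}$. In particular,
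\begin{equation}\label{eq:cheb}
 \text{the $j$-th prime above $t$ is }\OO(t+j\log j).
\end{equation}

\section{Algorithm for Polynomially Structured Sparse Functions}\label{sec:alg}

\subsection{Measurements and Reconstruction}

The DFT of $q$ equispaced samples of $g$, shifted by $\theta$, has the entries
\begin{equation}\label{eq:alias}
 Y_q(h,\theta):=\frac1q\sum_{j=0}^{q-1}g\Bigl(\frac{2\pi j}q+\theta\Bigr)e^{-2\pi ijh/q}
 =\sum_{\xi\equiv h\ (\mathrm{mod}\ q)}c_\xi e^{i\xi\theta},\qquad 0\le h<q .
\end{equation}
The second equality follows by inserting the absolutely convergent Fourier series of $g$. Algorithm~\ref{alg} treats each of these sums as if it had a single term, and finds the frequency of that term modulo $2q,4q,8q,\dots$ by sign tests.

\begin{algorithm}[ht]
\caption{Fourier Approximation by Entrywise Medians}\label{alg}
\begin{algorithmic}[1]
\For{each $q=u_ms_k$ with $1\le m\le M$ and $1\le k\le K$}
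 \State Compute $Y_q(\cdot,0)$, and $Y_q(\cdot,\pi/Q)$ for all $Q\in\{q,2q,4q,\dots\}$ with $Q<N$. Set $\z^q\gets\mathbf 0$.\label{l:first}
 \For{$h=0,\dots,q-1$}
  \State $w\gets h$, $Q\gets q$
  \While{$Q<N$}
   \State \textbf{if} $\re\bigl(e^{-i\pi w/Q}\,Y_q(h,\pi/Q)\,\overline{Y_q(h,0)}\bigr)<0$ \textbf{then} $w\gets w+Q$\label{l:test}
   \State $Q\gets2Q$
  \EndWhile
  \State If some (necessarily unique) $\omega\in I$ has $\omega\equiv w\pmod Q$, set $z^q_\omega\gets Y_q(h,0)$.\label{l:write}
 \EndFor\label{l:last}
\EndFor
\State $\z\gets\median_m\median_k\z^{u_ms_k}$
\State \Return $\x:=\z_R$, where $R$ indexes the $Bn$ largest entries of $\z$
\end{algorithmic}
\end{algorithm}

\subsection{Entrywise Error Estimates}

The two lemmas of this subsection use no structure of $f$. Define the mass aliased onto $\omega$ modulo $q$ by
\[
 X_q(\omega):=\sum_{\xi\in\ZZ\setminus\{\omega\},\ \xi\equiv\omega\ (\mathrm{mod}\ q)}|c_\xi| .
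\]

\begin{lem}\label{lem:one}
For every positive integer $q$, the vector $\z^q$ computed in lines \ref{l:first}--\ref{l:last} satisfies
\[
 |z^q_\omega-c_\omega|\le\sqrt2\,X_q(\omega)\qquad\text{for all }\omega\in I .
\]
\end{lem}

\begin{proof}
Let $h:=\omega\bmod q$, $X:=X_q(\omega)$ and $Y(\theta):=Y_q(h,\theta)$. By \eqref{eq:alias},
\begin{equation}\label{eq:disc}
 |e^{-i\omega\theta}Y(\theta)-c_\omega|\le X\qquad\text{for all }\theta .
\end{equation}
Only the pass for the residue $h$ can write to position $\omega$, so $z^q_\omega$ is either $Y(0)$ or $0$. The value $Y(0)$ always satisfies the claim, and $0$ does if $|c_\omega|\le\sqrt2X$. It remains to show that $Y(0)$ is written when $|c_\omega|>\sqrt2X$.

In that case \eqref{eq:disc} shows that every $e^{-i\omega\theta}Y(\theta)$ is nonzero and makes an angle of at most $\arcsin(X/|c_\omega|)<\pi/4$ with $c_\omega$. Any two of these numbers thus make an angle of less than $\pi/2$, so that
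\[
 \re\bigl(e^{-i\pi\omega/Q}\,Y(\pi/Q)\,\overline{Y(0)}\bigr)>0\qquad\text{for all }Q .
\]
Suppose that $w\equiv\omega\pmod Q$, as is true initially. The quantity tested in line~\ref{l:test} is then this positive number times $(-1)^{(\omega-w)/Q}$. Hence $Q$ is added to $w$ exactly when $(\omega-w)/Q$ is odd, and afterwards $w\equiv\omega\pmod{2Q}$. By induction, line~\ref{l:write} writes $Y(0)$ to position $\omega$.
\end{proof}

\begin{lem}\label{lem:count}
Let $s_1<\dots<s_K$ be primes with $K$ as in \eqref{eq:MK}, let $u\ge B$ be an integer, and let $\omega\in I$. Then $X_{us_k}(\omega)\le\delta(u,\omega)$ for more than half of the indices $k$.
\end{lem}

\begin{proof}
Put $r:=2dn$, $\alpha:=\lfloor\log_{s_1}(N/B)\rfloor$ and $\sigma:=\sigma_r(\cc(u,\omega))_1$, so that $K=4r\alpha+1$. Only frequencies $\xi\ne\omega$ with $\xi\equiv\omega\pmod u$ contribute to $X_{us_k}(\omega)$. Those outside $I$ contribute at most the second term of \eqref{eq:delta}. One inside $I$ contributes only if $s_k$ divides $(\xi-\omega)/u$, which by (D) happens for at most $\alpha$ indices $k$.

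Consequently the $r$ largest entries of $\cc(u,\omega)$ contribute for at most $r\alpha$ indices in all. The contribution of its other entries, summed over $k$, is at most $\alpha\sigma$, so it exceeds $\sigma/r$ for at most $r\alpha$ indices. At least $2r\alpha+1$ indices remain, and they satisfy the claim.
\end{proof}

\subsection{Proofs of the Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Error.} Fix $\omega\in I$, and consider the closed axis-parallel square with center $c_\omega$ and side length $2\sqrt2\,\delta$. If $u_m$ is good, Lemmas \ref{lem:one} and \ref{lem:count} place $z^{u_ms_k}_\omega$ in this square for more than half of the $k$. By (M), the median over $k$ lies in it as well. More than half of the $u_m$ are good by Lemma~\ref{lem:good}, so $z_\omega$ lies in the square, again by (M). Hence
\[
 \|\cc-\z\|_\infty\le2\delta ,
\]
and Lemma~\ref{lem:trunc} with $p=2$ and $r=Bn$ gives \eqref{eq:main}.

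\emph{Cost.} Each of the $MK$ moduli satisfies $Bdn<q\le u_Ms_K$. It requires $\OO(\log\frac N{Bdn})$ DFTs of length $q$, and $\OO(1)$ further operations per DFT entry. The vectors $\z^q$ have at most $MKu_Ms_K\le(u_Ms_K)^2$ nonzero entries in total. The medians and the truncation are found by sorting these entries; zeros need only be counted. The primes are found by sieving. Altogether the algorithm takes
\begin{equation}\label{eq:cost}
 \OO\Bigl(Mu_M\cdot Ks_K\cdot\log\frac N{Bdn}\Bigr)
\end{equation}
samples, and its runtime is bounded by \eqref{eq:cost} times $\log(u_Ms_K)$.

Since $\log B=\OO(\sqrt B)$, we have $\log(B+n\log N)=\OO(\log W)$. Thus \eqref{eq:MK} and \eqref{eq:cheb} give
\begin{align*}
 M&=\OO\Bigl(\frac{n\log N}{\log B}\Bigr), &
 u_M&=\OO(B+M\log M)=\OO(W\log W),\\
 K&=\OO\Bigl(\frac{dn\log\frac NB}{\log(dn)}\Bigr), &
 s_K&=\OO(dn+K\log K)=\OO\Bigl(\frac{dn\log\frac NB\,\log(dn\log\frac NB)}{\log(dn)}\Bigr).
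\end{align*}
Substituting shows that \eqref{eq:cost} is $\OO(\Lambda)$. Finally, $dn<B$ implies $u_Ms_K\le(B+n\log N)^{\OO(1)}$, so $\log(u_Ms_K)=\OO(\log W)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
For good $u$, Lemma~\ref{lem:good} gives $\sigma_{2dn}(\cc(u,\nu))_1\le\|\cc-\cc_S\|_1$. Hence $\delta\le\|\cc-\cc_S\|_1/(2dn)$, which we insert into \eqref{eq:main}. If $B>dn\log N$, then $B+n\log N\le2B$, and both $\log W$ and $\log(dn\log\frac NB)$ are $\OO(\log B)$.
\end{proof}

\begin{rem}[Comparison with Algorithm~1 of \cite{BZI}]\label{rem:compare}
The shifts only serve to simplify and speed up the decoding; \eqref{eq:main} can also be had from exactly the samples used in \cite{BZI}. These provide $Y_q(\cdot,0)$ and $Y_{qt_l}(\cdot,0)$, where $t_1,\dots,t_L$ are distinct primes not dividing $q$ and $qt_1\cdots t_L\ge N$. Given $h$, choose for each $l$ a residue $h_l\equiv h\pmod q$ maximizing $|Y_{qt_l}(h_l,0)|$. At most one element of $I$ is congruent to $h_l$ modulo $qt_l$ for all $l$; write $Y_q(h,0)$ there. If $\omega\in I$, $\omega\equiv h\pmod q$ and $|c_\omega|>X_q(\omega)$, the triangle inequality shows that the residue of $\omega$ is the unique maximizer for each $l$. So Lemma~\ref{lem:one} remains true, and with it \eqref{eq:main}.

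The treatment of zeros, on the other hand, is essential to our proof. In \cite{BZI} the outer median runs only over the primes that report $\omega$, and the good primes need not be a majority of those. We therefore make no claim for that form of the median.
\end{rem}

\section{Algorithm for Block Frequency Sparse Functions}\label{sec:block}

For blocks the single integer $u=B$ can take the place of all the $u_m$, since each residue class modulo $B$ contains at most $n$ elements of $S$.

\begin{proof}[Proof of Theorem~\ref{thm:block}]
In Lemma~\ref{lem:count} the number $d$ is a free parameter. Take $d=3$ in \eqref{eq:delta} and \eqref{eq:MK}, and let the $s_k$ be the first $K$ primes above $3n$. Compute $\z:=\median_k\z^{Bs_k}$, and obtain $\x$ by keeping the $n$ largest entries of $\z$ in each class modulo $B$. Lemmas \ref{lem:one} and \ref{lem:count} together with (M) give
\[
 |z_\omega-c_\omega|\le2\delta(B,\omega)\le\frac{\sigma_n(\cc(B,\omega))_1}{3n}\qquad\text{for all }\omega\in I .
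\]
Applying Lemma~\ref{lem:trunc} to each class, with $p=1$ and $r=n$, we find
\[
 \|\cc-\x\|_1\le2\sum_{\nu=0}^{B-1}\sigma_n(\cc(B,\nu))_1\le2\|\cc-\cc_S\|_1\le2\sigma_{Bn}(\cc)_1+2Bn\eps ,
\]
where the last step uses $|c_\omega|\le\eps$ for $\omega\notin S$. The cost is counted as in \eqref{eq:cost}, with $M$ replaced by $1$ and $u_M$ by $B$.
\end{proof}

\section{A Counterexample to the Simplified Error Bound}\label{sec:counter}

The derivation of \eqref{eq:printed} in \cite[Corollary~3.13]{BZI} bounds $\sum_\nu\sigma_{2dn}(\cc(u,\nu))_1$ by $\sigma_{2Bn}(\cc)_1$. This step fails when many of the largest noise coefficients share a residue class. No other way of processing the same samples can repair it.

\begin{prop}
Let $n=d=1$ and $N=B^5$, with $B$ sufficiently large. No algorithm that reads only the samples prescribed in \cite[Theorem~3.12]{BZI} satisfies \eqref{eq:printed} for all bandlimited inputs, even if it is given $\eps$.
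\end{prop}

\begin{proof}
The sampling points are the multiples of $2\pi/(s_kt_lu_m)$, with the following primes. The $t_1,\dots,t_L$ are the first primes, where $L$ is minimal with $T:=t_1\cdots t_L\ge B^4$. By Chebyshev's estimates, $t_L=\Theta(\log B)$. The $s_k$ are the next $K=8\lfloor\log_{s_1}B^4\rfloor+1=o(\log B)$ primes, and the $u_m$ are the first $M\le17$ primes above $B$.

Let $T_1$ be the shortest product $t_1\cdots t_l$ that is at least $B^2$, and let $T_2:=T/T_1$. Both are at most $t_LB^2$. List the integers $u_ms_kT_1$ and $u_ms_kT_2$ as $Q_1,\dots,Q_G$, where $G=2KM=o(\log B)$. By \eqref{eq:cheb}, each $Q_a$ is at most $B^{3+o(1)}$. Define
\[
 \phi(x):=1-\prod_{a=1}^G\bigl(1-e^{iQ_ax}\bigr),\qquad
 J:=\lfloor B/2^G\rfloor,\qquad
 \eta_0(x):=\frac1J\sum_{j=1}^J\phi(jx).
\]
Every sampling point $x$ has $e^{iQ_ax}=1$ for some $a$, and therefore $\eta_0(x)=1$. The function $\phi$ is a sum of fewer than $2^G$ terms $\pm e^{i\lambda x}$ with $1\le\lambda\le B^{3+o(1)}$. Hence $\eta_0$ has at most $B$ frequencies. They are positive and at most $B^{4+o(1)}$, so they lie in $I$. Each term of $\phi$ reaches a given frequency for at most one $j$, so the coefficients of $\eta_0$ are bounded by $\eps:=2^G/J=B^{-1+o(1)}$.

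Let $P_1(x)=x-1$ and $f_0(x):=\sum_{\omega=0}^{B-1}e^{i\omega x}$. The inputs $(f,\eta)=(f_0+1,0)$ and $(f,\eta)=(f_0,\eta_0)$ have the same samples, and thus the same output. Both satisfy $\sigma_B(\cc)_2\le\sqrt B\eps$ and $\sigma_{2B}(\cc)_1=0$. So \eqref{eq:printed} would place the output within $2\sqrt B\eps=o(1)$ of both coefficient vectors. This is impossible, since $c_0=2$ for the first input and $c_0=1$ for the second.
\end{proof}

\section{Conclusion}\label{sec:concl}

Once a missed frequency is read as an estimate equal to zero, the theorem of Bittens, Zhang and Iwen follows from a bound for one grid, two counts of prime divisors, and medians. The polynomial structure enters only through Lemma~\ref{lem:good}, so the same proof applies to any support that most of the $u_m$ spread thinly over their residue classes. We leave open whether a deterministic algorithm of comparable cost, using other sampling points, can achieve \eqref{eq:printed}.

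\end{document}
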